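\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\pair}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\WW}{\mathfrak W(x_n)_{n\in\NN}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\ulim}{\lim_{j,\mathcal U}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Argmin}{Argmin}
\renewcommand{\theenumi}{{\rm(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
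\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily\LARGE Weak Convergence under Variable Bregman Distances\\
and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bregman distances on a reflexive Banach space whose kernels
decrease up to summable relative errors and dominate a fixed Legendre
function. We prove that a quasi-Bregman monotone sequence has at most one weak
cluster point in its target set if each kernel has a weakly sequentially
continuous gradient. The same holds if each gradient only has a weakly
sequentially closed graph, provided that the first kernel is bounded on the
sequence. Weakly divergent alternating projections and proximal iterations in
$\ell^2$ show that this boundedness cannot be dropped, that continuity on an
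arbitrarily large ball containing the iterates is not enough, and that no
nonsummable sequence of errors is admissible. In the first example, every
kernel of the sequence, and also the limit kernel, yields weak convergence when
it is held fixed. For general Bregman monotone sequences in infinite dimension,
a limit kernel whose gradient has a weakly sequentially closed graph admits
such a failure if and only if it is not finite everywhere.
\end{abstract}

\section{Introduction}

Many weak convergence proofs for projection and proximal methods end with an
argument of Opial \cite{Opial}: a sequence which is monotone with respect to a
set $C$ has at most one weak cluster point in $C$. The argument applies to a
fixed Bregman distance whose kernel is strictly convex and has a weakly
sequentially continuous gradient \cite{BBC03}, and to Hilbertian metrics which
converge pointwise \cite[Theorem~3.3]{CV}. Nguyen \cite{Ng} placed both
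settings in one framework, in which the kernel $f_n$ changes at each iteration.
His weak convergence principle \cite[Proposition~2.7]{Ng} assumes that two weak
cluster points $z_1$ and $z_2$ in $C$ coincide whenever
$(\pair{z_1-z_2}{\nabla f_n(x_n)})_{n\in\NN}$ converges. This hypothesis
involves the iterates, and it is verified in \cite[Examples~2.8--2.10]{Ng} only
for a unique solution, for a constant kernel, and for quadratic kernels. When
the solution is not unique, the later result of B\`ui and Combettes
\cite[Theorem~2.8]{BC} assumes a joint continuity property of the form
\begin{equation}
\label{e:joint}
y_j\weakly y\quad\Rightarrow\quad\nabla f_{n_j}(y_j)\weakly\nabla g(y).
\end{equation}
To our knowledge, it has not been decided whether it suffices for each kernel
to be suitable on its own. The objective of this paper is to answer that
question and to show by examples how far the answer extends. We need the
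following definitions.

\begin{definition}
\label{d:1}
Let $\XX$ be a reflexive real Banach space and let $U\subset\XX$ be open and
convex. After a translation, we assume that $0\in U$. A \emph{kernel} is a
continuous, convex, G\^ateaux differentiable function $g\colon U\to\RR$. We
identify it with its lower semicontinuous hull on $\XX$, whose domain has
interior $U$. Its Bregman distance is
\begin{equation}
D^g\colon U\times U\to\left[0,+\infty\right[\colon
(x,y)\mapsto g(x)-g(y)-\pair{x-y}{\nabla g(y)}.
\end{equation}
We write $g\succcurlyeq h$ if $g-h$ is convex on $U$; for kernels, this means
that $D^g\geq D^h$. A kernel $g$ is \emph{weakly closed} if, for every sequence
$(y_j)_{j\in\NN}$ in $U$ and every $y\in U$,
\begin{equation}
\big[\,y_j\weakly y\;\;\text{and}\;\;
\sup\nolimits_{j\in\NN}\|\nabla g(y_j)\|<+\infty\,\big]
\quad\Rightarrow\quad\nabla g(y_j)\weakly\nabla g(y).
\end{equation}
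Following \cite{Ng}, a sequence $(x_n)_{n\in\NN}$ in $U$ is
\emph{quasi-Bregman monotone} with respect to a nonempty set $C\subset U$
relative to kernels $(f_n)_{n\in\NN}$ if
\begin{multline}
(\exists(\nu_n)_{n\in\NN}\in\ell^1_+(\NN))(\forall z\in C)
(\exists(\varepsilon_n)_{n\in\NN}\in\ell^1_+(\NN))(\forall n\in\NN)\\
D^{f_{n+1}}(z,x_{n+1})\leq(1+\nu_n)D^{f_n}(z,x_n)+\varepsilon_n.
\end{multline}
It is \emph{Bregman monotone} if one can take
$\nu_n\equiv\varepsilon_n\equiv0$. We say that $(f_n)_{n\in\NN}$ has the
\emph{Opial property} if, for every $C$, every quasi-Bregman monotone sequence
with respect to $C$ has at most one weak sequential cluster point in $C$.
\end{definition}

\begin{condition}
\label{c:1}
The function $f$ is a Legendre kernel, $\alpha\in\left]0,+\infty\right[$,
$(\eta_n)_{n\in\NN}\in\ell^1_+(\NN)$, and $(f_n)_{n\in\NN}$ are kernels such
that
\begin{equation}
\label{e:order}
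(\forall n\in\NN)\quad f_n\succcurlyeq\alpha f\quad\text{and}\quad
(1+\eta_n)f_n\succcurlyeq f_{n+1}.
\end{equation}
\end{condition}

The inequalities \eqref{e:order} are those of \cite{Ng}. In Section~\ref{s:2}
we prove that, under Condition~\ref{c:1}, the Opial property holds as soon as
each $\nabla f_n$ is weakly sequentially continuous. No uniformity in $n$ is
required. For weakly closed kernels, the conclusion holds along sequences on
which $f_0$ is bounded. Section~\ref{s:3} shows that some such restriction is
unavoidable: in every infinite-dimensional reflexive space, every weakly closed
Legendre kernel with $U\neq\XX$ is the limit of a decreasing sequence of weakly
closed kernels which lacks the Opial property. This never happens if $U=\XX$.
In Section~\ref{s:4} we deduce the weak convergence of proximal and periodic
projection algorithms. We then construct, for both algorithms, three divergent
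examples in $\ell^2$. They concern, respectively, the boundedness of $f_0$, the
global character of the continuity hypothesis, and the summability of
$(\eta_n)_{n\in\NN}$.

\medskip
\noindent{\bf Notation and background.}
Throughout, $\XX$ and $U$ are as in Definition~\ref{d:1}. We write $B(z;\rho)$
for a closed ball, $\WW$ for the set of weak sequential cluster points of
$(x_n)_{n\in\NN}$, $\Gamma_0(\XX)$ for the proper lower semicontinuous convex
functions, $\ell_+^1(\NN)$ for the summable nonnegative sequences, and
$t_+=\max\{t,0\}$. Legendre functions are understood in the sense of
\cite{BBC01}. By \cite[Theorem~5.6]{BBC01}, a kernel $g$ is essentially smooth
if and only if $\|\nabla g(y_j)\|\to+\infty$ whenever $(y_j)_{j\in\NN}$ in $U$
converges to a boundary point of $U$, and then $\dom\partial g=U$. It is
Legendre if, in addition, it is strictly convex on $U$ and $\partial g^*$ is
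locally bounded on its domain. In that case $\nabla g$ is strictly monotone,
and $D^g(\cdot,y)$ is coercive for every $y\in U$ \cite[Lemma~7.3(v)]{BBC01}.
Let $g$ be a Legendre kernel, let $\varphi\in\Gamma_0(\XX)$ be bounded below
with $U\cap\dom\varphi\neq\varnothing$, and let $x\in U$. Then
$\prox^g_\varphi x$ is the unique point $p\in U$ such that
\begin{equation}
\label{e:prox}
\nabla g(x)-\nabla g(p)\in\partial\varphi(p);
\end{equation}
see \cite[Section~3]{BBC03}. If $\varphi$ is the indicator function of a closed
convex set $C$, this point is the Bregman projection $P_C^gx$.

\section{Weakly closed kernels and variable Bregman monotonicity}
\label{s:2}

\begin{example}
A kernel with a weakly sequentially continuous gradient is weakly closed (see
\cite{RRD} for such kernels). The converse is false. Let $\XX=\ell^2$, let
$U=\menge{(\xi_k)_{k\in\NN}\in\ell^2}{\sup_k|\xi_k|<1}$, and let
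$g\colon(\xi_k)_{k\in\NN}\mapsto\sum_k\big(1-\sqrt{1-\xi_k^2}\big)$. Since
$\nabla g$ acts coordinatewise, $g$ is weakly closed. However, if
$(e_j)_{j\in\NN}$ is the canonical basis, $\nabla g$ is unbounded on the weakly
null sequence $((1-2^{-j})e_j)_{j\in\NN}$.
\end{example}

We begin with two elementary lemmas.

\begin{lemma}
\label{l:1}
Let $g$ and $h$ be kernels such that $g\succcurlyeq h$, and let $x$, $y$, and
$z$ be in $U$. Then the following hold:
\begin{enumerate}
\item\label{l:1i}
$\pair{x-z}{\nabla h(y)-\nabla h(z)}=D^h(x,z)+D^h(z,y)-D^h(x,y)$. In
particular, $D^h(z,y)\leq\|y-z\|\,\|\nabla h(y)-\nabla h(z)\|$.
\item\label{l:1ii}
If $B(z;\rho)\subset U$, then
$\rho\|\nabla h(y)-\nabla h(z)\|\leq\sup D^h(B(z;\rho),z)+D^h(z,y)$.
\item\label{l:1iii}
If $\nabla g$ is bounded on a bounded subset of $U$, then so is $\nabla h$.
\item\label{l:1iv}
If $h$ is Legendre, then so is $g$.
\end{enumerate}
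\end{lemma}
\begin{proof}
\ref{l:1i}: This is the three-point identity. For the inequality, take $x=y$.

\ref{l:1ii}: Take the supremum over $x\in B(z;\rho)$ in \ref{l:1i}.

\ref{l:1iii}: By \ref{l:1i}, $D^h(z,\cdot)\leq D^g(z,\cdot)$ is bounded on that
subset. Apply \ref{l:1ii} with $\rho$ so small that $h$ is bounded on
$B(z;\rho)$.

\ref{l:1iv}: By \ref{l:1iii}, $g$ is essentially smooth, and it is clearly
strictly convex on $U$. For every $y\in U$, $D^g(\cdot,y)\geq D^h(\cdot,y)$ is
coercive. By the Moreau--Rockafellar theorem, $\nabla g(y)$ is therefore an
interior point of $\dom g^*$, and $\partial g^*$ is locally bounded there.
\end{proof}

Under Condition~\ref{c:1}, we rescale the kernels as in the proof of
\cite[Lemma~2.3]{CV} and remove their affine parts:
\begin{equation}
\label{e:gn}
(\forall n\in\NN)\quad\tau_n=\prod_{k\geq n}(1+\eta_k)\quad\text{and}\quad
g_n=\tau_nD^{f_n}(\cdot,0).
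\end{equation}
Then $\tau_n\downarrow1$, $D^{g_n}=\tau_nD^{f_n}$, and
$g_n\succcurlyeq g_{n+1}\succcurlyeq\alpha f$. Each $g_n$ is Legendre, and it
is weakly closed if $f_n$ is. Since $g_n(0)=0$ and $\nabla g_n(0)=0$,
\begin{equation}
\label{e:gn2}
(\forall x\in U)\quad0\leq g_{n+1}(x)\leq g_n(x)\leq\pair{x}{\nabla g_n(x)}.
\end{equation}
We denote by $f_\infty$ the pointwise limit of $(g_n)_{n\in\NN}$ on $U$, and we
set $r_n=g_n-f_\infty$.

\begin{lemma}
\label{l:2}
Suppose that Condition~\ref{c:1} is satisfied. Then the following hold:
\begin{enumerate}
\item\label{l:2i}
Each $r_n$ is a kernel, $f_\infty$ is a Legendre kernel, and
$f_\infty\succcurlyeq\alpha f$.
\item\label{l:2ii}
For every $x$ and $z$ in $U$, $\nabla r_n(z)\weakly0$ and $D^{r_n}(x,z)\to0$.
\item\label{l:2iii}
Let $(x_n)_{n\in\NN}$ be quasi-Bregman monotone with respect to $C$ relative to
$(f_n)_{n\in\NN}$, and let $z_1$ and $z_2$ be in $C$. Then
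$(D^{f_n}(z_1,x_n))_{n\in\NN}$ converges, $(\nabla g_n(x_n))_{n\in\NN}$ is
bounded, and $(\pair{z_1-z_2}{\nabla g_n(x_n)})_{n\in\NN}$ converges.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:2i}: The functions $f_\infty$, $r_n$, and $f_\infty-\alpha f$ are
pointwise limits of convex functions. The first two lie between $0$ and $g_0$,
so they are continuous and subdifferentiable on $U$. Their sum is G\^ateaux
differentiable, so their subdifferentials are singletons and they are kernels.
Now use Lemma~\ref{l:1}\ref{l:1iv}.

\ref{l:2ii}: For every $x\in U$,
$\pair{x-z}{\nabla r_n(z)}\leq r_n(x)-r_n(z)\to0$. Since $U$ is a neighborhood
of $z$, both claims follow.

\ref{l:2iii}: The first claim follows from \cite[Lemma~2.2.2]{Pol}, as in
\cite[Proposition~2.6]{Ng}. The second follows from the first, \ref{l:2ii},
Lemma~\ref{l:1}\ref{l:1ii}, and the inequality $D^{g_n}\leq D^{g_0}$. Finally,
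$\pair{z_1-z_2}{\nabla g_n(x_n)}
=g_n(z_1)-g_n(z_2)-D^{g_n}(z_1,x_n)+D^{g_n}(z_2,x_n)$.
\end{proof}

The next lemma shows that a weakly null perturbation which is admissible at one
point of $U$ is, after an arbitrarily small contraction, admissible at every
point of $U$.

\begin{lemma}
\label{l:3}
Let $g\geq0$ be a weakly closed Legendre kernel, let $w\in U$, and let
$v_j\weakly0$ be such that $\sup_jg(w+v_j)<+\infty$. Let $x\in U$ and let
$s\in\left[0,1\right[$. Then $x+sv_j\in U$ for $j$ large enough, and
$\varlimsup\|\nabla g(x+sv_j)\|<+\infty$.
\end{lemma}
\begin{proof}
Take $\theta\in\left]s,1\right[$ such that $x'=w+(x-w)/\theta\in U$, and set
$v_j'=(s/\theta)v_j$. By convexity, $c=\sup_jg(w+v_j')<+\infty$. Since $[w,x']$
is compact, there exist $\rho>0$ and $L>0$ such that
$V=[w,x']+B(0;\rho)\subset U$ and such that $g\leq L$ and $\|\nabla g\|\leq L$
on $V$. Set $K=c+L\|x'-w\|+1$ and $M=2K/((1-\theta)\rho)$, and consider the
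Pasch--Hausdorff envelope
\begin{equation}
\label{e:PH}
G\colon\XX\to\RR\colon u\mapsto\min_{z\in\XX}\big(g(z)+M\|u-z\|\big).
\end{equation}
The minimum exists by reflexivity, $G$ is convex and $M$-Lipschitz continuous,
and $G\leq g$. If $z$ attains the minimum at $u$, then
$\varnothing\neq\partial G(u)\subset\partial g(z)$. Hence $z\in U$,
$\nabla g(z)\in\partial G(u)$, and $\|\nabla g(z)\|\leq M$.

We claim that $G(x'+v_j')\leq K$ for $j$ large enough. Otherwise, since
$G(w+v_j')\leq c<K$, for infinitely many $j$ there exists $u_j\in[w,x']$ such
that $G(u_j+v_j')=K$. Let $z_j$ attain the minimum in \eqref{e:PH} at
$u_j+v_j'$. Then
\begin{equation}
\|u_j+v_j'-z_j\|\leq K/M\leq\rho\quad\text{and}\quad
\pair{u_j-w}{\nabla g(z_j)}\geq K-G(w+v_j')\geq K-c.
\end{equation}
Along a subsequence, $u_j\to u\in[w,x']$ and $z_j\weakly z\in V$. Weak
closedness gives $\nabla g(z_j)\weakly\nabla g(z)$. Thus
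$L\|x'-w\|\geq\pair{u-w}{\nabla g(z)}\geq K-c$, which is absurd.

For $j$ large enough, we can therefore write $x'+v_j'=z_j+d_j$, where
$g(z_j)\leq K$ and $\|d_j\|\leq(1-\theta)\rho/2$. If
$\|d\|\leq(1-\theta)\rho/2$, then
\begin{equation}
x+sv_j+d=\theta z_j+(1-\theta)\Big(w+\frac{\theta d_j+d}{1-\theta}\Big)
\in\theta z_j+(1-\theta)V.
\end{equation}
Thus $0\leq g\leq K+L$ on $B(x+sv_j;(1-\theta)\rho/2)$, which yields both
assertions.
\end{proof}

Here is the main step. The difficulty is that $f_\infty$ is only a pointwise
limit, whereas $(y_j)_{j\in\NN}$ need not be relatively compact.

\begin{proposition}
\label{p:key}
Suppose that Condition~\ref{c:1} is satisfied and that each $f_n$ is weakly
closed. Let $(y_j)_{j\in\NN}$ be a sequence in $U$ which converges weakly to
$y\in\XX$, and let $n_j\to+\infty$ in $\NN$. Suppose that
$(\nabla g_{n_j}(y_j))_{j\in\NN}$ is bounded and that
\begin{equation}
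\label{e:tame}
(\forall t\in\left]0,1\right[)\quad\sup\nolimits_{j\in\NN}g_0(ty_j)<+\infty.
\end{equation}
Then $y\in U$ and $\nabla g_{n_j}(y_j)\weakly\nabla f_\infty(y)$.
\end{proposition}
\begin{proof}
Passing to a subsequence, we may assume that $\nabla g_{n_j}(y_j)\weakly p$.
Since $f_\infty$ is Legendre, it suffices to show that
$p\in\partial f_\infty(y)$. Set $v_j=y_j-y$.

\emph{Step 1: Translation operators.}
For $t\in\left]0,1\right[$, we have $ty\in U$, and Lemma~\ref{l:3} applies to
$g_0$, $ty$, and $(tv_j)_{j\in\NN}$. Hence, for every
$(x,s)\in U\times\left[0,1\right[$, the points $x+sv_j$ eventually lie in $U$,
and $\nabla g_0$ is eventually bounded on them. So is $g_0$, by \eqref{e:gn2}.
Lemma~\ref{l:1}\ref{l:1iii} and weak closedness then give
\begin{equation}
\label{e:wc}
(\forall n\in\NN)\quad\nabla g_n(x+sv_j)\weakly\nabla g_n(x).
\end{equation}
Fix a free ultrafilter $\mathcal U$ on $\NN$. Let $\mathcal E$ be the vector
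space of functions $h\colon U\to\RR$ such that $h/(1+g_0)$ is bounded. For
$h\in\mathcal E$ and $s\in\left[0,1\right[$, set
\begin{equation}
T_sh\colon U\to\RR\colon x\mapsto\ulim h(x+sv_j).
\end{equation}
The operator $T_s$ is linear, preserves the pointwise order, and fixes the
constants. By \eqref{e:wc}, $\nabla g_n(x)$ is a subgradient of the convex
function $T_sg_n$ at every $x\in U$. Integration along segments yields
\begin{equation}
\label{e:add}
T_sg_n=g_n+c_n(s),\quad\text{where}\quad c_n(s)=(T_sg_n)(0).
\end{equation}
In particular, $T_s$ maps $\mathcal E$ into itself and can be iterated.

Let $h\in\mathcal E$ be convex. Being locally bounded, it is continuous and
subdifferentiable on $U$. Since $v_j\weakly0$, it follows that
\begin{equation}
\label{e:up}
T_sh\geq h,\quad\text{with equality if $h$ is affine}.
\end{equation}
Moreover, since the maps $(x,s)\mapsto(x+sv_j,s)$ are linear, induction on $i$
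shows that
\begin{equation}
\label{e:jc}
(\forall i\in\NN)\quad(x,s)\mapsto(T_s^ih)(x)\;\;\text{is convex on}\;\;
U\times\left[0,1\right[.
\end{equation}
The functions $c_n$ decrease to a convex function $c\geq0$ with $c(0)=0$. Thus
$c(s)\to0$ as $s\downarrow0$.

\emph{Step 2: The defect is affine.}
Fix $s\in\left]0,1\right[$ and set
\begin{equation}
\label{e:psi}
\psi_s=\lim_{n\to+\infty}T_sr_n=f_\infty+c(s)-T_sf_\infty.
\end{equation}
The first expression shows that $\psi_s$ is convex and nonnegative. The second
and \eqref{e:up} show that $\psi_s\leq c(s)$. Consequently,
$(T_s^i\psi_s)_{i\in\NN}$ increases to a convex function $\psi$ such that
$\psi_s\leq\psi\leq c(s)$. By \eqref{e:psi}, for every $k\geq1$,
\begin{equation}
f_\infty-\sum_{i=0}^{k-1}T_s^i\psi_s=T_s^kf_\infty-kc(s)\quad\text{is convex}.
\end{equation}
Given $x$ and $x'$ in $U$, write $\mathsf m(h)=h(x)+h(x')-2h((x+x')/2)$. The
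numbers $\mathsf m(T_s^i\psi_s)$ are nonnegative and their sum is at most
$\mathsf m(f_\infty)$. Hence $\mathsf m(\psi)=0$, and $\psi$ is affine. Now
take $t\in\left]s,1\right[$. By \eqref{e:up},
$T_t^i\psi_s\leq T_t^i\psi=\psi$. Applying \eqref{e:jc} to the fixed function
$h=\psi_s$, we obtain
\begin{equation}
T_s^i\psi_s\leq(1-s/t)\psi_s+(s/t)T_t^i\psi_s\leq(1-s/t)\psi_s+(s/t)\psi.
\end{equation}
Letting $i\to+\infty$ gives $\psi\leq\psi_s$. Therefore $\psi_s=\psi$ is affine.

\emph{Step 3: The slope vanishes.}
For $(x,s)\in U\times\left]0,1\right[$, set
$\Gamma(x,s)=\ulim g_{n_j}(x+sv_j)$ and
\begin{equation}
\label{e:A}
A(x,s)=\lim_{n\to+\infty}\ulim(g_n-g_{n_j})(x+sv_j)
=f_\infty(x)+c(s)-\Gamma(x,s).
\end{equation}
Since $n_j\to+\infty$, $A$ is jointly convex and nonnegative. The function
$\psi_s-A(\cdot,s)=\ulim r_{n_j}(\cdot+sv_j)$ is convex and nonnegative as
well. By Step~2, $A(\cdot,s)$ is thus affine, with values in $[0,c(s)]$.

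Fix $x$ such that $\pm x\in U$, and write $A(\xi x,s)=b(s)+\xi\pi(s)$ for
$\xi\in[-1,1]$. This convex function of $(\xi,s)$ has a subgradient at $(0,s)$,
which must be of the form $(\pi(s),\zeta(s))$. Testing it at $(\pm1,s')$, we
get, for $0<s<s'<1$,
\begin{equation}
|\pi(s')-\pi(s)|\leq b(s')-b(s)-\zeta(s)(s'-s)
\leq\big(\zeta(s')-\zeta(s)\big)(s'-s).
\end{equation}
Summing this estimate over a partition of $[s,s']$ into $N$ equal intervals
divides the right-hand side by $N$. Hence $\pi$ is constant. Since
$|\pi(s)|\leq c(s)\to0$ as $s\downarrow0$, we have $\pi=0$. The affine function
$A(\cdot,s)$ is thus constant near $0$, hence on $U$. By \eqref{e:A},
\begin{equation}
\label{e:split}
(\forall s\in\left]0,1\right[)\quad
\Gamma(\cdot,s)-f_\infty\;\;\text{is constant on}\;\;U.
\end{equation}

\emph{Step 4: Conclusion.}
Let $x\in U$, let $s\in\left]0,1\right[$, and set
$M=\sup_j\|v_j\|\,\|\nabla g_{n_j}(y_j)\|$. Since
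$g_{n_j}(sy+sv_j)=g_{n_j}(sy_j)\leq g_{n_j}(y_j)$, the gradient inequality at
$y_j$ gives
\begin{equation}
g_{n_j}(x+sv_j)-g_{n_j}(sy+sv_j)\geq\pair{x-y}{\nabla g_{n_j}(y_j)}-(1-s)M.
\end{equation}
In view of \eqref{e:split},
$f_\infty(x)-f_\infty(sy)\geq\pair{x-y}{p}-(1-s)M$. Letting $s\uparrow1$ and
using lower semicontinuity, we obtain
$f_\infty(x)\geq f_\infty(y)+\pair{x-y}{p}$. This inequality passes from $U$ to
the lower semicontinuous hull, and so $p\in\partial f_\infty(y)$.
\end{proof}

\begin{theorem}
\label{t:1}
Suppose that Condition~\ref{c:1} is satisfied and that each $f_n$ is weakly
closed. Let $(x_n)_{n\in\NN}$ be quasi-Bregman monotone with respect to a
nonempty set $C\subset U$ relative to $(f_n)_{n\in\NN}$. Suppose that one of
the following holds:
\begin{itemize}
\item[\rm(a)] $\nabla f_0$ is weakly sequentially continuous on $U$.
\item[\rm(b)] $\beta f\succcurlyeq f_0$ for some
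$\beta\in\left]0,+\infty\right[$.
\item[\rm(c)] $\sup_{n\in\NN}f_0(x_n)<+\infty$.
\end{itemize}
Then $\WW\subset U$, and $C\cap\WW$ contains at most one point.
\end{theorem}
\begin{proof}
Consider a subsequence $y_j=x_{n_j}\weakly y$. By Lemma~\ref{l:2}\ref{l:2iii},
$(\nabla g_{n_j}(y_j))_{j\in\NN}$ is bounded. Let us check \eqref{e:tame}. In
case (a), $ty_j\weakly ty\in U$, so $(\nabla g_0(ty_j))_{j\in\NN}$ is bounded
and we use \eqref{e:gn2}. In case (b),
$g_0(ty_j)\leq g_0(y_j)\leq(\tau_0\beta/\alpha)g_{n_j}(y_j)$, which is bounded
by \eqref{e:gn2}. In case (c), $g_0(ty_j)\leq g_0(y_j)$ is bounded by
\eqref{e:gn}. Proposition~\ref{p:key} now yields $y\in U$ and
$\nabla g_{n_j}(x_{n_j})\weakly\nabla f_\infty(y)$. If $z_1$ and $z_2$ are in
$C\cap\WW$, then Lemma~\ref{l:2}\ref{l:2iii} gives
$\pair{z_1-z_2}{\nabla f_\infty(z_1)}=\pair{z_1-z_2}{\nabla f_\infty(z_2)}$.
By strict monotonicity, $z_1=z_2$.
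\end{proof}

\begin{remark}\
\begin{enumerate}
\item
Suppose that Condition~\ref{c:1} holds and that each $\nabla f_n$ is weakly
sequentially continuous on $U$. Then $(f_n)_{n\in\NN}$ has the Opial property.
Moreover, if $(y_j)_{j\in\NN}$ in $U$ converges weakly to $y\in U$ and
$n_j\to+\infty$, then $(\nabla g_{n_j}(y_j))_{j\in\NN}$ is bounded by
Lemma~\ref{l:1}\ref{l:1i}--\ref{l:1ii}, since $D^{g_{n_j}}\leq D^{g_0}$. By
Proposition~\ref{p:key}, \eqref{e:joint} therefore holds with $g=f_\infty$ once
the kernels are normalized by $\nabla f_n(0)=0$. This normalization does not
affect the distances.
\item
For gauge functions of the norm with a weakly continuous duality mapping,
identities such as \eqref{e:add} go back to Gossez and Lami Dozo \cite{GL}. The
iteration of ultrafilter limits is inspired by the convolution of types of
Krivine and Maurey \cite{KM}.
\end{enumerate}
\end{remark}

\section{The role of the domain}
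\label{s:3}

One may hope to impose a hypothesis only on the limit kernel, or only on the
region visited by the iterates. Either hypothesis controls the gap between two
cluster points in terms of their distance to the boundary of $U$.

\begin{proposition}
\label{p:R}
Suppose that Condition~\ref{c:1} is satisfied, and let $(x_n)_{n\in\NN}$ be
quasi-Bregman monotone with respect to $C\subset U$ relative to
$(f_n)_{n\in\NN}$. Suppose that one of the following holds, and define
$\Delta\colon C\to\left[0,+\infty\right[$ accordingly:
\begin{enumerate}
\item\label{p:Ri}
$f_\infty$ is weakly closed, and $\Delta(z)=\lim D^{f_n}(z,x_n)$.
\item\label{p:Rii}
$(x_n)_{n\in\NN}$ lies in a weakly compact subset of $U$ on which each
$\nabla f_n$ is weakly sequentially continuous, and
$\Delta(z)=\tau_0\sup_nD^{f_0}(z,x_n)$.
\end{enumerate}
Let $z_1$ and $z_2$ be in $C\cap\WW$, and let $R>0$ be such that
$B(z_1;R)\cup B(z_2;R)\subset U$. Then
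\begin{equation}
\label{e:R}
\alpha\pair{z_1-z_2}{\nabla f(z_1)-\nabla f(z_2)}
\leq\frac{\Delta(z_1)+\Delta(z_2)}{R}\,\|z_1-z_2\|.
\end{equation}
In particular, $z_1=z_2$ if $U=\XX$.
\end{proposition}
\begin{proof}
The function $\Delta$ is finite, by Lemma~\ref{l:2}\ref{l:2iii} in case
\ref{p:Ri} and by Lemma~\ref{l:1}\ref{l:1i} in case \ref{p:Rii}, where
$\nabla f_0$ is bounded on the weakly compact set. Let $i\in\{1,2\}$ and let
$x\in U$. Choose a subsequence such that $x_{n_j}\weakly z_i$ and
$\nabla g_{n_j}(x_{n_j})\weakly p_i$. For every kernel $h$,
\begin{equation}
\label{e:3p}
\pair{x-z_i}{\nabla h(x_{n_j})-\nabla h(z_i)}\leq D^h(x,z_i)+D^h(z_i,x_{n_j}).
\end{equation}
In case \ref{p:Ri}, $(\nabla f_\infty(x_{n_j}))_{j\in\NN}$ is bounded by
Lemma~\ref{l:1}\ref{l:1ii}, so it converges weakly to $\nabla f_\infty(z_i)$.
Taking $h=r_{n_j}$ in \eqref{e:3p} and using Lemma~\ref{l:2}\ref{l:2ii}, we get
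$\pair{x-z_i}{p_i-\nabla f_\infty(z_i)}\leq\Delta(z_i)$. In case \ref{p:Rii},
fix $m\in\NN$ and take $h=g_m-g_{n_j}$ with $n_j\geq m$. This gives
$\pair{x-z_i}{\nabla f_\infty(z_i)-p_i}\leq D^{r_m}(x,z_i)+\Delta(z_i)$, and we
let $m\to+\infty$. In both cases,
$\|p_i-\nabla f_\infty(z_i)\|\leq\Delta(z_i)/R$. Since
$\pair{z_1-z_2}{p_1-p_2}=0$ by Lemma~\ref{l:2}\ref{l:2iii}, and since
$f_\infty\succcurlyeq\alpha f$, \eqref{e:R} follows.
\end{proof}

To build counterexamples, we add to a kernel convex terms which couple a fixed
direction with distant coordinates. Such terms can destroy weak closedness. The
next lemma restores it by means of increasingly steep penalties.

\begin{lemma}
\label{l:wall}
Let $f$ be a weakly closed Legendre kernel, let $(e_k^*)_{k\in\NN}$ be a
bounded basic sequence in $\XX^*$, let $\delta>0$, and let $J\subset\NN$ have
finite complement. For every $k\in\NN$, let $c_k\geq0$ and let $\lambda_k$ be a
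continuous affine function such that $\lambda_k\geq2\delta$ on $U$. On $U$, set
\begin{equation}
h=\frac12\sum_{k\in\NN}c_k(e_k^*-\lambda_k)_+^2\quad\text{and}\quad
w=\frac12\sum_{k\in J}k(e_k^*-\delta)_+^2.
\end{equation}
Then both sums are locally finite, and $g=f+h+w$ is a weakly closed Legendre
kernel.
\end{lemma}
\begin{proof}
By reflexivity, a bounded sequence in the closed span of $(e_k^*)_{k\in\NN}$
which converges coordinatewise to an element of that span converges weakly to
it. In particular, $e_k^*\weakly0$. Every point thus has a neighborhood on
which $e_k^*<\delta$ for all large $k$. Hence the sums are locally finite, $h$
and $w$ are kernels, and $g$ is Legendre by Lemma~\ref{l:1}\ref{l:1iv}.

Suppose that $y_j\weakly y\in U$ and that $(\nabla g(y_j))_{j\in\NN}$ is
bounded. By Lemma~\ref{l:1}\ref{l:1iii}, so are $(\nabla f(y_j))_{j\in\NN}$ and
$(\nabla w(y_j))_{j\in\NN}$. Thus $\nabla f(y_j)\weakly\nabla f(y)$ and, by the
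initial observation, $\nabla w(y_j)\weakly\nabla w(y)$. Furthermore,
$w(y_j)\leq\pair{y_j}{\nabla w(y_j)}$ is bounded. Hence there exists $K\in\NN$
such that $\pair{y_j}{e_k^*}\leq2\delta$ for every $j\in\NN$ and every
$k\geq K$. Only the first $K$ terms of $h$ then contribute to $\nabla h(y_j)$
and $\nabla h(y)$, and so $\nabla h(y_j)\to\nabla h(y)$.
\end{proof}

\begin{theorem}
\label{t:2}
Suppose that $\XX$ is infinite-dimensional and let $f$ be a weakly closed
Legendre kernel. Write $f_n\downarrow f$ if $(f_n)_{n\in\NN}$ are kernels which
converge pointwise to $f$ on $U$ and satisfy $(\forall n\in\NN)$
$f_n\succcurlyeq f_{n+1}\succcurlyeq f$. Then the following are equivalent:
\begin{enumerate}
\item\label{t:2i} $U=\XX$.
\item\label{t:2ii} Every sequence $f_n\downarrow f$ has the Opial property.
\item\label{t:2iii} Every sequence $f_n\downarrow f$ of weakly closed kernels
has the Opial property.
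\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:2i}$\Rightarrow$\ref{t:2ii}: The proof of Lemma~\ref{l:2}\ref{l:2ii},
applied to $f_n-f$, shows that $f_\infty=D^f(\cdot,0)$. This kernel is weakly
closed, and Proposition~\ref{p:R}\ref{p:Ri} applies.

\ref{t:2ii}$\Rightarrow$\ref{t:2iii}: Clear.

\ref{t:2iii}$\Rightarrow$\ref{t:2i}: Suppose that $U\neq\XX$. By separation,
there exists $\ell\in\XX^*\smallsetminus\{0\}$ such that $1+\ell>0$ on $U$. Set
$z_0=0$ and take $z_1\in U$ such that $\theta=\ell(z_1)\in\left]0,1\right]$. By
Mazur's theorem \cite[Theorem~1.a.5]{LT}, $\{z_1\}^\perp$ contains a normalized
basic sequence $(e_k^*)_{k\in\NN}$. Since $\XX^*=\RR\ell\oplus\{z_1\}^\perp$,
the Hahn--Banach theorem and reflexivity provide a bounded sequence
$(e_k)_{k\in\NN}$ in $\ker\ell$ which is biorthogonal to it. After passing to a
subsequence, $e_k\weakly e$. The vector $e$ is annihilated by $\ell$ and by
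every $e_k^*$, so we may replace $e_k$ by $e_k-e$ and assume that
$e_k\weakly0$. Set
\begin{equation}
(\forall n\in\NN)\quad x_{2n}=z_0+e_{2n}\quad\text{and}\quad
x_{2n+1}=z_1+e_{2n+1}.
\end{equation}
Upon multiplying the vectors $e_k$ by a small constant and the functionals
$e_k^*$ by its inverse, we may assume that $(x_n)_{n\in\NN}$ lies in $U$ and
that $M=\sup_{i,n}D^f(z_i,x_n)<+\infty$.

For $\mu_n\in[0,1/4]$ to be chosen, set $\lambda_n=1/4+\mu_n(1+\ell)$,
$h_n=(e_n^*-\lambda_n)_+^2/2$, and $s_n=1-\lambda_n(x_n)\in[1/4,3/4]$. Since
$h_n(z_0)=h_n(z_1)=0$, we have
$D^{h_n}(z_i,x_n)=s_n(s_n/2+\lambda_n(z_i))$, and hence
\begin{equation}
\frac{D^{h_n}(z_1,x_n)}{D^{h_n}(z_0,x_n)}
=1+\frac{\mu_n\theta}{s_n/2+1/4+\mu_n}.
\end{equation}
As $\mu_n$ ranges over $[0,1/4]$, this ratio takes every value in
$[1,1+\theta/4]$. Take $E_0>M$ so large that, with $E_1=(1+\theta/8)E_0$, we
have $(E_1-a)/(E_0-b)\in[1,1+\theta/4]$ for all $a$ and $b$ in $[0,M]$. We can
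then choose $\mu_n$ and $c_n>0$ such that
\begin{equation}
\label{e:match}
(\forall i\in\{0,1\})\quad D^f(z_i,x_n)+c_nD^{h_n}(z_i,x_n)=E_i.
\end{equation}
Now set
\begin{equation}
(\forall n\in\NN)\quad
f_n=f+\sum_{k\geq n}c_kh_k+\frac12\sum_{k>n}k(e_k^*-1/8)_+^2.
\end{equation}
By Lemma~\ref{l:wall}, these kernels are weakly closed and $f_n\downarrow f$.
The terms with $k>n$ vanish, together with their gradients, at $z_0$, $z_1$,
and $x_n$. Hence \eqref{e:match} reads $D^{f_n}(z_i,x_n)=E_i$. Thus
$(x_n)_{n\in\NN}$ is Bregman monotone with respect to $\{z_0,z_1\}$, and both
points are in $\WW$.
\end{proof}

\section{Applications}
\label{s:4}

\subsection{Weak convergence of proximal and projection algorithms}

We consider the two algorithms of \cite[Theorem~4.1 and Corollary~4.6]{Ng}. In
the first, $\varphi\in\Gamma_0(\XX)$, $S=\Argmin\varphi$, $\inf_n\gamma_n>0$,
and
\begin{equation}
\label{e:ppa}
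(\forall n\in\NN)\quad x_{n+1}=\prox^{f_n}_{\gamma_n\varphi}x_n.
\end{equation}
In the second, $C_1,\ldots,C_m$ are closed convex sets,
$S=\bigcap_{i=1}^mC_i$, and
\begin{equation}
\label{e:pocs}
(\forall n\in\NN)\quad x_{n+1}=P^{f_n}_{C_{1+(n\bmod m)}}x_n.
\end{equation}

\begin{theorem}
\label{t:3}
Suppose that Condition~\ref{c:1} is satisfied, that each $f_n$ is weakly
closed, that $S\cap U\neq\varnothing$, and that $D^f(z,\cdot)$ is coercive for
every $z\in U$. Let $x_0\in U$, let $(x_n)_{n\in\NN}$ be generated by
\eqref{e:ppa} or \eqref{e:pocs}, and suppose that one of the conditions
{\rm(a)--(c)} of Theorem~\ref{t:1} holds. In the case of \eqref{e:pocs},
suppose also that, for bounded sequences in $U$, $D^f(u_n,v_n)\to0$ implies
$u_n-v_n\to0$. Then $(x_n)_{n\in\NN}$ converges weakly to a point in $S\cap U$.
\end{theorem}
\begin{proof}
Each $f_n$ is Legendre by Lemma~\ref{l:1}\ref{l:1iv}, so the iterations are
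well defined. Let $z\in S\cap U$. Set
$d_n=\gamma_n(\varphi(x_{n+1})-\varphi(z))$ for \eqref{e:ppa}, and $d_n=0$ for
\eqref{e:pocs}. As in \cite{Ng}, we derive from \eqref{e:prox},
Lemma~\ref{l:1}\ref{l:1i}, and \eqref{e:order} that
\begin{equation}
\label{e:desc}
0\leq d_n+\alpha D^f(x_{n+1},x_n)
\leq D^{f_n}(z,x_n)-(1+\eta_n)^{-1}D^{f_{n+1}}(z,x_{n+1}).
\end{equation}
Hence $(x_n)_{n\in\NN}$ is quasi-Bregman monotone with respect to $S\cap U$. By
Lemma~\ref{l:2}\ref{l:2iii} and coercivity, it is bounded and the right-hand
side of \eqref{e:desc} tends to $0$. Thus $\varphi(x_n)\to\min\varphi$ for
\eqref{e:ppa}, and $x_{n+1}-x_n\to0$ for \eqref{e:pocs}. In both cases,
$\WW\subset S$. By Theorem~\ref{t:1}, $\WW$ consists of one point of $S\cap U$.
\end{proof}

\begin{remark}
In cases (a) and (b), no hypothesis of Theorem~\ref{t:3} involves the iterates.
The inclusion $\WW\subset U$, which is assumed in \cite[Corollary~4.6(i)]{Ng}
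and derived from additional hypotheses in \cite[Theorem~4.1(iii)(b)]{Ng}, is
here part of the conclusion.
\end{remark}

\subsection{Weakly divergent iterations}

We use the following classical examples in $\ell^2$ with its usual metric.
Hundal \cite{Hun} constructed a closed hyperplane $A_1$ and a closed convex
cone $A_2$ with $A_1\cap A_2=\{0\}$, and a sequence of alternating projections
onto them which converges weakly but not strongly to $0$; see \cite{BT} for a
simpler construction. G\"uler \cite{Gul} constructed $\phi\in\Gamma_0(\ell^2)$
and a sequence $y_{n+1}=\prox_\phi y_n$ which converges weakly but not strongly
to a minimizer of $\phi$; see also \cite{BMR}. By adding one coordinate, we
turn these failures of strong convergence into failures of weak convergence.

\begin{theorem}
\label{t:4}
Let $\XX$ be the Hilbert space $\RR\times\ell^2$ and let $C=\RR\times\{0\}$.
There exist a closed hyperplane $C_1$ and a closed convex cone $C_2$ with
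$C_1\cap C_2=C$, and $\varphi\in\Gamma_0(\XX)$ with $C\subset\Argmin\varphi$,
which have the following property. Consider either \eqref{e:pocs} with $m=2$,
or \eqref{e:ppa} with $\gamma_n\equiv1$. In each of the three situations below,
there exist Legendre kernels $f\succcurlyeq\|\cdot\|^2/4$ and
$(f_n)_{n\in\NN}$ as described, and a starting point, such that
$(x_n)_{n\in\NN}$ lies in $B(0;6)$, is Bregman monotone with respect to
$C\cap U$, satisfies $\WW\subset C\cap U$, and does not converge weakly.
\begin{enumerate}
\item\label{t:4i}
$R\geq12$ is given and $U=\left]-2R,2R\right[\times\ell^2$. We have
$f_n\downarrow f$, each $f_n$ is weakly closed, and $\nabla f$ is weakly
sequentially continuous on $U$.
\item\label{t:4ii}
$R\geq12$ is given and $U=\menge{x\in\XX}{\|x\|<2R}$. For every $n\in\NN$,
$2f\succcurlyeq f_n\succcurlyeq f_{n+1}\succcurlyeq f/2$ and $\nabla f_n$ is
weakly sequentially continuous on $B(0;R)$.
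\item\label{t:4iii}
A nonsummable sequence $(\eta_n)_{n\in\NN}$ in $\left[0,+\infty\right[$ is
given, $U=\XX$, and $f=\|\cdot\|^2/2$. For every $n\in\NN$, $f_n$ is of class
$\mathcal C^\infty$, $\nabla f_n$ is weakly sequentially continuous,
$2f\succcurlyeq f_n\succcurlyeq f/2$, and $(1+\eta_n)f_n\succcurlyeq f_{n+1}$.
Every point has a neighborhood on which $f_n=f$ for all large $n$.
\end{enumerate}
In \ref{t:4i} and \ref{t:4ii}, $\WW$ has diameter at least $1/(5R)$.
\end{theorem}
\begin{proof}
Let $(y_n)_{n\in\NN}$ be Hundal's sequence in the case of \eqref{e:pocs}, and
G\"uler's in the case of \eqref{e:ppa}. After translating $\phi$, we have
$y_n\weakly0$, and $(\|y_n\|)_{n\in\NN}$ decreases to a strictly positive
limit. After a rescaling (of $\phi$ as well) and the removal of finitely many
terms, we may assume that $\|y_n\|\to5$, that $\|y_n\|^2\leq26$, and that
Hundal's sequence starts with a projection onto $A_1$. Set $C_i=\RR\times A_i$
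and $\varphi\colon(\xi,y)\mapsto\phi(y)$. We shall construct kernels and points
$x_n=(\xi_n,y_n)$, with $|\xi_n|\leq1$, such that
\begin{equation}
\label{e:lift}
(\forall n\in\NN)\quad\nabla f_n(x_n)=(0,y_n)\quad\text{and}\quad
\nabla f_n(x_{n+1})=(0,y_{n+1}).
\end{equation}
The vector $y_n-y_{n+1}$ is normal at $y_{n+1}$ to the current set $A_i$,
respectively belongs to $\partial\phi(y_{n+1})$. By \eqref{e:prox} and
\eqref{e:lift}, $(x_n)_{n\in\NN}$ is then generated by the algorithm, and
Lemma~\ref{l:1}\ref{l:1i} gives
\begin{equation}
\label{e:half}
(\forall z\in C\cap U)(\forall n\in\NN)\quad
D^{f_n}(z,x_{n+1})\leq D^{f_n}(z,x_n).
\end{equation}
For decreasing kernels, this yields Bregman monotonicity. Moreover,
$\|x_n\|\leq6$, and $\WW$ consists of the points $(\xi,0)$, where $\xi$ is a
cluster point of $(\xi_n)_{n\in\NN}$.

Since $y_n\weakly0$, the Gram--Schmidt process provides a subsequence
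$(y_{m_k})_{k\in\NN}$ and an orthonormal sequence $(u_k)_{k\in\NN}$ such that
$\|y_{m_k}-5u_k\|<2^{-k}$. Set
\begin{equation}
e_k=u_{2k},\quad N_k=\menge{n\in\NN}{\pair{y_n}{e_k}>4},\quad\text{and}\quad
\mu_n=\sup\nolimits_{k\in\NN}\pair{y_n}{e_k}.
\end{equation}
Each $N_k$ is finite and contains $m_{2k}$. If $n\in N_k$, then Bessel's
inequality gives $\pair{y_n}{e_i}\leq\sqrt{10}$ for every $i\neq k$. Hence the
sets $N_k$ are disjoint, and $\mu_n=\pair{y_n}{e_k}$ for $n\in N_k$. Finally,
\begin{equation}
\label{e:osc}
\mu_{m_{2k}}\to5\quad\text{and}\quad(\forall k\in\NN)\quad\mu_{m_{2k+1}}\leq1.
\end{equation}

For \ref{t:4i} and \ref{t:4ii}, set $\sigma_n=(\mu_n-4)_+$,
$\kappa_\pm=1/(4\pm R^{-2})\in[1/5,1/3]$, and
\begin{equation}
h_k(\xi,y)=\frac18\Big(\pair{y}{e_k}-4-\frac{\xi}{R}\Big)_+^2,\quad
q(\xi,y)=\frac12\sum_{k\in\NN}\big(\pair{y}{e_k}-4\big)_+^2,\quad
\xi_n=\pm\frac{\kappa_\pm\sigma_n}{R}.
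\end{equation}
The upper signs are used in \ref{t:4i} and the lower signs in \ref{t:4ii}. The
function $q$ is a kernel, $\|\cdot\|^2/2\succcurlyeq q$, and $\nabla q$ is
weakly sequentially continuous because it is Lipschitz continuous and acts
coordinatewise. If $n\notin N_k$, then $\nabla h_k(x_n)=0$: indeed, either
$\xi_n=0$, or $\pair{y_n}{e_k}\leq\sqrt{10}<4-1/R$. If $n\in N_k$, then
$\pair{y_n}{e_k}-4-\xi_n/R=4\kappa_\pm\sigma_n$, so that
$\nabla h_k(x_n)=\kappa_\pm\sigma_n(-1/R,e_k)$, while
$\nabla q(x_n)=(0,\sigma_ne_k)$. Therefore
\begin{equation}
\label{e:cancel}
(\forall n\in\NN)\quad
x_n\pm\Big(\sum_{k\in\NN}\nabla h_k(x_n)-\kappa_\pm\nabla q(x_n)\Big)=(0,y_n).
\end{equation}
By \eqref{e:osc}, $0$ and $\pm\kappa_\pm/R$ are cluster points of
$(\xi_n)_{n\in\NN}$, which gives the bound on the diameter. We shall also use
the increasing, convex, continuously differentiable barrier
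$\omega\colon\left[0,2R\right[\to\RR\colon t\mapsto(t-R)_+^2/(2R-t)$ and the
sets
\begin{equation}
I_n=\menge{k\in\NN}{\max N_k\geq n}\quad\text{and}\quad
K_n=\menge{k\in\NN}{(\exists\,l\leq n+1)\;\pair{y_l}{e_k}>1}.
\end{equation}
The sets $I_n$ decrease to $\varnothing$. The sets $K_n$ are finite and
increase to $\NN$. If $N_k$ contains $n$ or $n+1$, then $k\in I_n\cap K_n$.

\ref{t:4i}: For $x=(\xi,y)\in U$, set
$f(x)=\|x\|^2/2+\omega(|\xi|)-\kappa_+q(x)$ and
\begin{equation}
f_n(x)=f(x)+\sum_{k\in I_n}h_k(x)
+\frac12\sum_{k\notin K_n}k\big(\pair{y}{e_k}-1\big)_+^2.
\end{equation}
Then $f\succcurlyeq\|\cdot\|^2/4$, $f$ is Legendre, and $\nabla f$ is weakly
sequentially continuous on $U$. Since $4+\xi/R\geq2$ on $U$, Lemma~\ref{l:wall}
applies with $\delta=1$. Hence each $f_n$ is a weakly closed Legendre kernel
and $f_n\downarrow f$. The last sum has zero gradient at $x_n$ and $x_{n+1}$,
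so \eqref{e:lift} follows from \eqref{e:cancel}.

\ref{t:4ii}: On $U$, set $f=\|\cdot\|^2/2+\omega(\|\cdot\|)$, which is
Legendre, and
\begin{equation}
f_n=f+\kappa_-q-\sum_{k\in K_n}h_k.
\end{equation}
Clearly $2f\succcurlyeq f_n\succcurlyeq f_{n+1}$. At a point $(\xi,y)\in U$,
$h_k(\xi,y)>0$ forces $\pair{y}{e_k}>2$, which happens for at most $R^2$
indices $k$. Along a segment in $U$ with direction $(\zeta,v)$, the function
$\sum_{k\in K_n}h_k$ is continuously differentiable and piecewise quadratic,
with second derivative at most
\begin{equation}
\frac14\sum_{k\colon h_k(\xi,y)>0}\Big(\pair{v}{e_k}-\frac{\zeta}{R}\Big)^2
\leq\frac12\big(\|v\|^2+\zeta^2\big).
\end{equation}
Thus $f_n\succcurlyeq f/2$, and $f_n$ is a Legendre kernel. On $B(0;R)$, the
barrier has zero gradient, and so $\nabla f_n$ is weakly sequentially
continuous there. Again, \eqref{e:lift} follows from \eqref{e:cancel}.

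\ref{t:4iii}: Set $s_n=\sum_{l<n}\eta_l$. Then $s_n\to+\infty$ and, since the
sets $N_k$ are disjoint, $\min N_k\to+\infty$. Keeping only a subsequence of
$(e_k)_{k\in\NN}$, we may assume that $\min N_k\geq1$ and that the intervals
$L_k=[s_{\min N_k-1},s_{\max N_k}]$ are at mutual distances greater than $2$.
We redefine $\mu_n$ accordingly; \eqref{e:osc} remains true along the retained
indices. Set $w_{k,n}=(1-\operatorname{dist}(s_n,L_k))_+$. For every $n$, at
most one of these weights is nonzero. Moreover,
\begin{equation}
\label{e:w}
\sum_k|w_{k,n+1}-w_{k,n}|\leq\eta_n\quad\text{and}\quad
\big[\,n\in N_k\;\Rightarrow\;w_{k,n-1}=w_{k,n}=1\,\big].
\end{equation}
Take compactly supported $\mathcal C^\infty$ functions $\chi\colon\RR\to\RR$
and $a\colon\RR\to[0,1]$ such that $\chi(\xi)=\xi$ on $[-2,2]$, the support of
$a$ lies in $\left]4,6\right[$, and $a(5)>0$. After multiplying $a$ by a small
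constant, the Hessian of $Q\colon(\xi,t)\mapsto a(t)^2/2-\chi(\xi)a(t)$ has
norm at most $1/2$ on $\RR^2$. Set
\begin{equation}
p_k(\xi,y)=Q\big(\xi,\pair{y}{e_k}\big),\quad
f_n=f+\sum_kw_{k,n}p_k,\quad\text{and}\quad\xi_n=a(\mu_n).
\end{equation}
The functions $f/2\pm p_k$ are convex. Hence
$2f\succcurlyeq f_n\succcurlyeq f/2$ and, by \eqref{e:w},
$\eta_nf_n\succcurlyeq\eta_nf/2\succcurlyeq f_{n+1}-f_n$. Each $p_k$ is a
smooth function of two coordinates, so $\nabla f_n$ is weakly sequentially
continuous. On any ball of radius $1$, $p_k$ vanishes for all large $k$, and,
for each $k$, $w_{k,n}=0$ for all large $n$. Hence $f_n=f$ on that ball for all
large $n$.

If $n\notin N_k$, then $p_k$ vanishes near $x_n$. If $n\in N_k$, then
$\nabla p_k(x_n)=(-\xi_n,0)$. Thus \eqref{e:w} yields \eqref{e:lift}. It also
shows that $f_{n+1}-f_n$ vanishes near $x_{n+1}$. Since this function vanishes
on $C$ as well, $D^{f_{n+1}}(z,x_{n+1})=D^{f_n}(z,x_{n+1})$ for every $z\in C$,
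and Bregman monotonicity follows from \eqref{e:half}. By \eqref{e:osc}, $0$ and
$a(5)$ are cluster points of $(\xi_n)_{n\in\NN}$.
\end{proof}

\begin{remark}\
\begin{enumerate}
\item
Theorem~\ref{t:4}\ref{t:4i} shows that conditions (a)--(c) cannot be deleted
from Theorems~\ref{t:1} and~\ref{t:3}. The divergence is due to the variation
of the distance alone. Indeed, suppose that one of the kernels $f_m$, or their
limit $f$, is used at every iteration. Then Theorem~\ref{t:3}, in case (b) with
that kernel as the reference function, gives weak convergence for every problem
with a solution in $U$ and every starting point in $U$.
\item
For a fixed kernel, the classical argument \cite[Example~2.9]{Ng} uses weak
continuity only on a ball containing the iterates. By
Theorem~\ref{t:4}\ref{t:4ii}, this localization fails for variable kernels,
even for mutually comparable ones. By Proposition~\ref{p:R}\ref{p:Rii}, it is
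valid when $U=\XX$.
\item
The order $1/R$ in \eqref{e:R} is optimal under either hypothesis of
Proposition~\ref{p:R}. In Theorem~\ref{t:4}\ref{t:4i}--\ref{t:4ii}, we can take
$\alpha=1/2$ and $\tau_0=1$. Every $z\in\WW$ satisfies $\|z\|\leq1$ and
$B(z;R)\subset U$. It also satisfies $\Delta(z)\leq49$: in \ref{t:4i}, use
Lemma~\ref{l:1}\ref{l:1i}, \eqref{e:lift}, and $\nabla f_n(z)=z$; in
\ref{t:4ii}, use $D^{f_0}\leq2D^f$. Thus \eqref{e:R} bounds the diameter of
$\WW$ by $392/R$, whereas this diameter is at least $1/(5R)$.
\item
For uniformly positive quadratic kernels, pointwise convergence of the metrics
suffices for the Opial property \cite[Theorem~3.3]{CV}.
Theorem~\ref{t:4}\ref{t:4iii} shows that this does not extend to smooth kernels
with weakly sequentially continuous gradients. It also shows that
Theorem~\ref{t:1} fails for every nonsummable sequence $(\eta_n)_{n\in\NN}$,
even for sequences which are exactly Bregman monotone.
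\end{enumerate}
\end{remark}

\end{document}
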